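# A fuel-free reaction network scheme which approaches the data processing limit, with applications to Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much input a reaction network needs to compute a function at thermodynamic equilibrium. The input is a list $x$ of probability vectors, supplied at concentration $Kx$. At equilibrium the outputs must equal $f(x)$, and the free input species must still be proportional to $x$. Suppose each component of $f$ is a monomial times an algebraic function that is analytic and positive up to the boundary. We prove that the infimum of $K$ over all detailed balanced networks is $\sup D(f(y)\|f(x))/D(y\|x)$, where $D$ is relative entropy. Every larger $K$ is achieved by an at most bimolecular network whose deterministic mass-action kinetics converges to the exact answer. For Hidden Markov Models with fixed state sets and a fixed positive lower bound on the parameters, we deduce that the E step of the Baum-Welch algorithm needs no fuel, with network size and total concentration linear in the sequence length. In contrast, for two hidden states, a uniform initial distribution and any binary sequence with nonzero lag-one autocovariance, $T$ Baum-Welch iterations need $K$ exponential in $T$. We do not bound convergence times, or the network size for general $f$.

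## 1 Introduction

Cells pay for much of their information processing with fuel. A driven enzymatic cycle can read a signal without using it up, so many stages can be chained together. In a closed solution at equilibrium, reading a molecule generally sequesters it, and this disturbs the earlier stages [1,2]. Knowing exactly what is lost without fuel matters both for understanding cells and for designing molecular devices whose answer is their thermodynamically favored state [3,4].

Reaction network schemes for statistics make the question concrete. Detailed balanced networks compute maximum likelihood distributions and information projections by minimizing free energy [5,6]. Applied to sequences, those schemes spend one species on each hidden path. Singh, Wiuf, Behera and Gopalkrishnan [7] obtained a network of linear size for **Hidden Markov Models (HMMs)** by using catalysts arranged in futile cycles. They also raised the problem of characterizing efficient networks for such tasks. Their scheme leaves open which part of the work requires fuel.

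In this paper we remove the fuel and keep one feature of catalysts: being read must not distort a signal. We ask how concentrated the input must then be. For a broad class of algebraic maps, **we show that the data processing inequality for relative entropy is the only constraint.** Our contributions are as follows.

1. In Section 3, we describe a scheme that turns certain identities between entropies into reactions of the forms $A+B\rightleftharpoons C+D$ and $A\rightleftharpoons B$.
2. In Theorem 1, we show that every detailed balanced network which leaves its input undistorted obeys a data processing inequality.
3. Theorem 2, our main result, is the converse for *regular* maps, defined in Section 2. If the inequality holds at some input concentrations, then the map can be computed exactly at any strictly larger ones.
4. In Theorem 3, we compute the E step without fuel, using linearly many species and reactions and linear total concentration. The state sets and a positive lower bound on the parameters are fixed.
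5. In Theorem 4, we give a family of two-state instances on which iterating the Baum-Welch update requires exponentially concentrated input.
6. In Examples 1–3, we find the exact cost of Bayes' rule, of a Hill switch and of a noisy channel.

## 2 Hidden Markov Models and the Data Processing Inequality

An **HMM** has finite sets $H$ and $V$ of hidden and visible states, a transition matrix $\theta$, an emission matrix $\psi$ and an initial distribution $\pi$ [8]. We assume $|H|,|V|\ge2$. As in [7], an observed sequence $v_1,\dots,v_L$ is encoded by indicator vectors $E_1,\dots,E_L$. Put $e_l(h)=\sum_v\psi_{hv}E_{lv}$. The normalized **forward** and **backward messages** are the probability vectors

$$\alpha_{1h}\propto\pi_he_1(h),\qquad \alpha_{l+1,h}\propto\sum_g\alpha_{lg}\theta_{gh}e_{l+1}(h),\qquad \beta_{lg}\propto\sum_h\theta_{gh}e_{l+1}(h)\beta_{l+1,h},$$

with $\beta_L$ uniform. The **E step** returns the posterior distributions

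$$\gamma_{lh}\propto\alpha_{lh}\beta_{lh},\qquad \xi_{lgh}\propto\alpha_{lg}\theta_{gh}e_{l+1}(h)\beta_{l+1,h}.$$

These formulas also make sense when the $E_l$ are arbitrary probability vectors. The **Baum-Welch update** replaces $\theta$ and $\psi$ by the row normalizations of $\sum_l\xi_{lgh}$ and $\sum_l\gamma_{lh}E_{lv}$.

All these maps act on lists of probability vectors. So fix a finite index set partitioned into **blocks** of size at least two. Let $\Delta$ be the set of vectors $x\ge0$ whose entries sum to $1$ on each block, and let $\Delta^\circ$ be its set of positive points.

A **Nash function** is a real analytic function with semialgebraic graph. Let $A$ be the ring of functions on $\Delta$ that extend to Nash functions on a neighborhood of $\Delta$ in its affine hull. Let $A_+$ consist of those that are strictly positive on all of $\Delta$. A function is **regular** if it has the form $a\prod_ix_i^{\nu_i}$ with $a\in A_+$ and $\nu_i\in\mathbb Z_{\ge0}$. A map is regular if its components are.

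The **relative entropy** of two nonnegative vectors is $D(p\|q)=\sum_kd(p_k\|q_k)$, where $d(s\|t)=s\log(s/t)-s+t$. For $s,t>0$, Taylor's theorem gives

$$\frac{(s-t)^2}{2\max(s,t)}\le d(s\|t)\le\frac{(s-t)^2}{2\min(s,t)}.\tag{1}$$

A map $f:\Delta^\circ\to\mathbb R^m_{>0}$ satisfies the **data processing inequality** with weights $K_i\ge0$ if

$$D(f(y)\|f(x))\le\sum_iK_i\,d(y_i\|x_i)\qquad\text{for all }x,y\in\Delta^\circ.\tag{2}$$

## 3 Passive Chemical Computation

### 3.1 Reaction Networks

Under **deterministic mass-action kinetics**, a finite set of reactions $a\to b$ with rate constants $k_{a\to b}>0$ gives the equation $\dot c=\sum k_{a\to b}\,c^a(b-a)$. We call the system **passive** if it is detailed balanced. This means that all reactions are reversible, and that at some positive state $\bar c$ every reaction runs as fast as its reverse. Other rate constants are **permissible** if they give each reversible pair the same ratio.

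The **class** of a state $c$ consists of the nonnegative states that differ from $c$ by a linear combination of the vectors $b-a$. The free energy $D(\cdot\|\bar c)$ has a unique minimizer on this class, the **equilibrium** $\operatorname{eq}(c)$. Its support contains the support of every state in the class. A positive state is an equilibrium exactly when all reactions balance there [9].

**Definition 1.** A passive system **computes** $f:\Delta^\circ\to\mathbb R^m_{>0}$ **with load** $K=(K_i)$ if there are distinct species $X_i,Y_j$, constants $w_i>0$ and a fixed state $b$ with the following property. For every $x\in\Delta^\circ$, the equilibrium of the initial state

$$c^0(x)=b+\sum_iK_ix_iX_i$$

has $Y_j$ at concentration $f_j(x)$ and $X_i$ at concentration $w_ix_i$. The **price** $\kappa(f)$ is the infimum of $\max_iK_i$ over all such systems.

The condition on $X_i$ says that the input is not distorted. It allows one network to read the output of another, and it is assumed in all our lower bounds.

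An **exchange system** is a passive system whose reactions have the form $A+B\rightleftharpoons C+D$ or $A\rightleftharpoons B$. Such a system conserves total concentration.

### 3.2 Exchange Reaction Network

We begin with addition. Take the reactions

$$X_i+X_j\rightleftharpoons Z_{ij}+Y,\qquad i,j\in\{1,2\},$$

with unit rate constants, and supply $X_i$ at concentration $3x_i$. The state

$$X_i=x_i,\qquad Y=x_1+x_2,\qquad Z_{ij}=\frac{x_ix_j}{x_1+x_2}$$

balances every reaction. Forming its products consumes exactly $2x_i$ of $X_i$, so it is the equilibrium. The by-products are nonlinear in $x$, but their combined demand on each input is linear.

To keep track of such cancellations, we work in

$$\mathcal T=C^\infty(\Delta^\circ)\otimes_{\mathbb Q}\big(C^\infty(\Delta^\circ)/\mathbb R\big).$$

Real numbers and smooth functions act on the first factor. A **signal** is a smooth positive function $p$ on $\Delta^\circ$, and its **symbol** is $[p]=p\otimes\log p$. For constants $\lambda>0$ we have $[\lambda]=0$ and $[\lambda p]=\lambda[p]$. If two lists of signals $(p_i)$ and $(q_j)$ have the same sum $s$, then expanding the logarithm gives

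$$\sum_i[p_i]+\sum_j[q_j]=[s]+\sum_{i,j}[p_iq_j/s].\tag{3}$$

The addition network corresponds to $p=q=(x_1,x_2)$. The linear map $p\otimes g\mapsto p\,\mathrm dg$ sends $[p]$ to the differential $\mathrm dp$. Therefore

$$\sum_k[p_k]=\sum_k[q_k]\quad\Longrightarrow\quad\sum_kp_k-\sum_kq_k\text{ is constant.}\tag{4}$$

**Definition 2.** A **certificate** for $(f,K)$ is an identity

$$\sum_iK_i[x_i]=\sum_{k\in S}[p_k],$$

where the finite list of signals includes $p_{X_i}=wx_i$ for some $w>0$, the outputs $p_{Y_j}=f_j$, and a constant $p_W$. We choose $p_W$ so that the constant $b_W=\sum_kp_k-\sum_iK_ix_i$ is positive.

Given a certificate, let $\mathcal L$ be the lattice of $r\in\mathbb Z^S$ such that $\sum_kr_k=0$ and $\prod_kp_k^{r_k}$ is constant. Choose one vector of $\mathcal L$ for each nonzero sign pattern that occurs in it, and call the resulting finite set $\mathcal R$. Write $r=r^+-r^-$, and choose $N\ge2$ with $N\ge\sum_kr_k^+$ for all $r\in\mathcal R$.

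The **Exchange Reaction Network** has a species $Z$ and one species for each nonempty word of length at most $N$ over $S$. We call the words of length one **letters**, and the letter $W$ the **solvent**. The reactions are:

| Type | Reaction | Range |
|---|---|---|
| Condensation | $\sigma+k\rightleftharpoons\sigma k+Z$ | words $\sigma$ shorter than $N$, letters $k$ |
| Rearrangement | $\sigma\rightleftharpoons\tau$ | words with letter counts $r^-$ and $r^+$, for $r\in\mathcal R$ |

Fix $\eta>0$, and put $s=\sum_kp_k$ and $\eta_0=\eta/\sum_{n=2}^Nn$. Define a state $c(x)$ by

$$c_k=p_k,\qquad c_{k_1\cdots k_n}=\eta_0\,s\prod_{j=1}^n\frac{p_{k_j}}s\quad(n\ge2),\qquad c_Z=\eta_0\,s\sum_{n=2}^N(n-1).\tag{5}$$

For each reaction, the ratio of the two mass-action monomials at $c(x)$ is independent of $x$. We choose the rate constants so that these states are balanced. To run the network, supply $(1+\eta)K_ix_i$ of each $X_i$ and $(1+\eta)b_W$ of solvent. Lemma 2 shows that it computes $f$. The difficulty lies in finding certificates with small $K$.

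## 4 Analysis and Examples

The first theorem is a consequence of convex duality.

**Theorem 1.** *If a passive system computes $f$ with load $K$, then (2) holds.*

See Appendix A.1 for the proof. The next theorem shows that regular maps face no other obstruction.

**Theorem 2.** *Let $f$ be regular and satisfy (2) with weights $K$. Let $K'_i>K_i$ for all $i$. Then there is an exchange system with the following properties.*

1. *It computes $f$ with load $K'$, and the fixed state $b$ contains a single species.*
2. *For all permissible rates and every $x\in\Delta$, including boundary points, the solution from $c^0(x)$ converges exponentially fast to a state with outputs $f(x)$.*

*If $\sum_jf_j$ and $\sum_iK_i'x_i$ are constant, the total concentration can be made arbitrarily close to the larger of these two numbers. Moreover, every regular map has the finite price*

$$\kappa(f)=\sup_{x\ne y}\frac{D(f(y)\|f(x))}{D(y\|x)}.$$

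See Appendix A.3 for the proof.

**Remark 1.** The equilibria of a finite network depend algebraically on the input, so an algebraic hypothesis is unavoidable. Inequality (2) survives pointwise limits of $f$. Hence allowing an arbitrarily small output error does not lower the price of a regular map.

A map with price below one can be chained indefinitely without a growing demand on the earlier stages. The forward and backward algorithms forget their starting message, and Theorem 2 turns this forgetting into a small load.

Fix $H$, $V$ and $0<\epsilon<1/\max(|H|,|V|)$. Consider HMMs whose parameters are all at least $\epsilon$. Encode $\pi$ and each row of $\theta$ and $\psi$ as a block by subtracting $\epsilon$ and renormalizing. Each $E_l$ is also a block.

**Theorem 3.** *There is a constant $C=C(|H|,|V|,\epsilon)$ such that, for every $L\ge2$, some exchange system computes the E step with at most $CL$ species, $CL$ reactions and total concentration $CL$. For every such HMM, every observed sequence and all permissible rates, its outputs converge exponentially fast to $\gamma_{lh}$ and $\xi_{lgh}$.*

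See Appendix A.4 for the proof. The outputs alone force all three quantities to be of order at least $L$. Repeating the full update is much more expensive.

**Theorem 4.** *Let $H=V=\{\pm1\}$ and let $\pi$ be uniform. Fix a sequence with mean $\bar v$ and $\sum_{l<L}(v_l-\bar v)(v_{l+1}-\bar v)\ne0$. There is $\lambda>1$ such that, for every $T$, the map sending $(\theta,\psi)$ to its $T$-th Baum-Welch iterate has price at least $\lambda^{2T}$.*

See Appendix A.4 for the proof.

**Example 1 (Bayes' rule).** Fix likelihoods $\ell_h>0$ and let $f_h(x)=\ell_hx_h/\langle\ell,x\rangle$. Then

$$\kappa(f)=\ell_{\max}/\ell_{\min}.$$

For probability vectors, $D(p\|q)\le D(p\|tq)$ for every $t>0$. Taking $t=\langle\ell,x\rangle/\langle\ell,y\rangle$ gives

$$D(f(y)\|f(x))\le\sum_h\frac{\ell_h}{\langle\ell,y\rangle}\,d(y_h\|x_h),$$

which proves the upper bound. Letting $x_h\to0$ gives $\kappa(f)\ge f_h(y)/y_h$ for every $y$, which proves the lower bound.

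**Example 2 (Hill switch).** Let $f(x)=(x_1^n,x_2^n)/(x_1^n+x_2^n)$ for an integer $n\ge1$. In log-odds coordinates,

$$D(y\|x)=\int_{t_y}^{t_x}(t_x-t)\chi(t)\,\mathrm dt,\qquad\chi(t)=\frac{e^t}{(1+e^t)^2}.$$

Applying $f$ replaces $\chi(t)$ by $n^2\chi(nt)$. Since $\chi(nt)\le\chi(t)$, with equality at $t=0$, we get $\kappa(f)=n^2$.

**Example 3 (Noisy channel).** For a positive stochastic matrix, the price is the contraction coefficient studied by Ahlswede and Gács [10]. A binary symmetric channel with error probability $q$ has price $(1-2q)^2$. At $q=0.45$, one unit of input can set the exact composition of almost $100$ units of output.

## 5 Related work

Napp and Adams [11] and Singh et al. [7] implement message passing with driven catalytic reactions. Hemery and Fages [12] characterize the functions stabilized by driven networks in terms of algebraic functions. The equilibrium schemes of Gopalkrishnan [5] and of Virinchi, Behera and Gopalkrishnan [6] are the closest predecessors of Section 3.2. We take from them the idea of reading reactions off an integer lattice. Our convergence argument is a form of the siphon argument of [13].

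Barton and Sontag [2] give numerical evidence that better insulation of time-varying signals requires more energy. Our results concern equilibria and do not contradict this. Thermodynamic binding networks [3] study Boolean computation at equilibrium, and Akef, Hhan and Soloveichik [4] bound the concentrations of unwanted species in such systems. Poole, Ouldridge, Gopalkrishnan and Winfree [14] study inference in stochastic detailed balanced networks and express its thermodynamic cost by relative entropy. Theorem 1 is in the same spirit. We know of no earlier matching construction.

Several of our tools are borrowed. Tensors like $p\otimes\log p$ appear in Cathelineau's work on the entropy functional equation [15]. Positive polynomial representations are used to simulate coins by Mossel and Peres [16]. The passage from positive functionals to point evaluations is the pure state method, as developed by Burgdorf, Scheiderer and Schweighofer [17]. Theorem 2 is analogous to the large-sample comparison of experiments by Mu, Pomatto, Strack and Tamuz [18]. There all Rényi divergences are needed, whereas here relative entropy suffices.

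## 6 Discussion

For regular maps and undistorted inputs, we have reduced an optimization over all passive networks to one inequality. For HMMs with parameters bounded below, futile cycles are unnecessary for exact inference at linear cost. In the instances of Theorem 4, learning amplifies a small asymmetry between the hidden states, and a passive network pays the square of the amplification factor. A catalytic network avoids this cost because it draws nothing from its inputs.

Our proof uses the Hahn-Banach theorem and does not bound the number of species as the load approaches the price. For the same reason, the constant in Theorem 3 is not explicit. The convergence rates may depend on the input, the rate constants and $L$. We have not treated networks that distort their inputs, maps with more general boundary singularities, or stochastic kinetics.

## Appendix A

### A.1 Equilibria and convergence

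**Theorem 1 (restated).** *If a passive system computes $f$ with load $K$, then (2) holds.*

*Proof.* Put $c(x)=\operatorname{eq}(c^0(x))$. Given $x,y\in\Delta^\circ$, write $x=ty+(1-t)y'$ with $0<t<1$ and $y'\in\Delta^\circ$. Then $tc(y)+(1-t)c(y')$ is in the class of $c(x)$. Hence all the states $c(x)$ have the same support, and we restrict attention to it.

By minimality, $\log(c(x)/\bar c)$ is orthogonal to every combination of reaction vectors that lies in this support. In particular it is orthogonal to $c(y)-c^0(y)$ for every $y\in\Delta^\circ$. With $\Phi(x)=D(c(x)\|\bar c)$, it follows that

$$D(c(y)\|c(x))=\Phi(y)-\Phi(x)-\sum_iK_i(y_i-x_i)\log\frac{w_ix_i}{\bar c_{X_i}}.$$

The left side is nonnegative. Using this for both orders of $x$ and $y$ shows that $\Phi$ is differentiable, with differential $\sum_iK_i\log(w_ix_i/\bar c_{X_i})\,\mathrm dx_i$. So $\Phi$ is $\sum_iK_ix_i\log x_i$ plus an affine function, and

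$$D(c(y)\|c(x))=\sum_iK_i\,d(y_i\|x_i).$$

Keeping only the output species on the left gives (2). ∎

The **closure** of a state is the smallest set of species that contains its support and contains the products of a reaction whenever it contains the reactants. Two states are **linked** if they have the same closure and differ by a linear combination of reactions within it. This is an equivalence relation. A class is **connected** if all its states are linked.

**Lemma 1.** *In a connected class of an exchange system, every solution converges exponentially fast to the equilibrium, for all permissible rates.*

*Proof.* Delete the species outside the common closure and the reactions involving them, which never fire. The class is unchanged. Concentrations are bounded, so each species decays at most exponentially. By induction along the construction of the closure, every solution is positive at all positive times.

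The limit set of a solution is nonempty, compact and invariant. Each of its points is the time-one image of another, and so is positive. At a positive state, the free energy has derivative

$$-\sum_r(J_r^+-J_r^-)\log(J_r^+/J_r^-),$$

where $J_r^\pm$ are the two rates of the pair with reaction vector $r$. The free energy is therefore constant on the limit set, and all reactions balance there. So the limit set is the equilibrium $c$.

The Jacobian at $c$ is $-\sum_rJ_r^+\,rr^{\mathsf T}\operatorname{diag}(1/c)$. On the span of the reaction vectors, it is self-adjoint and negative definite for the inner product with weights $1/c$. Convergence is therefore exponential. ∎

**Lemma 2.** *The network built from a certificate for $(f,K)$ computes $f$ with load $(1+\eta)K$ and total concentration $(1+\eta)\sum_kp_k$. Every class that contains a state supported on letters is connected.*

*Proof.* Let $q(x)=b_WW+\sum_iK_ix_iX_i$. The certificate says that $\sum_k(p_k-q_k)\otimes\log p_k=0$. Evaluate the first factor at $x$. Tensoring with $\mathbb R$ preserves kernels of $\mathbb Q$-linear maps. So $p(x)-q(x)$ lies in the real span of the rational relations among the $\log p_k$ modulo constants. Its entries also sum to zero, so it lies in $\mathbb R\mathcal L$.

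Every sign pattern of the rational subspace $\mathbb R\mathcal L$ occurs in $\mathcal L$. Vectors of minimal support are determined up to scale by their sign patterns. Each vector is a combination of such vectors supported within its own support. Hence every vector of $\mathbb R\mathcal L$ is a combination of members of $\mathcal R$ supported within its support.

Each $r\in\mathcal R$ is a sum of reaction vectors: build $\sigma$, rearrange it to $\tau$, and break up $\tau$. Breaking up all the words in (5) uses exactly the available $Z$ and leaves $(1+\eta)p(x)$. So (5) is in the class of $(1+\eta)q(x)$. It is positive and balanced, and hence is the equilibrium.

Now let $c,c'$ lie in a class containing a state supported on letters. Throughout this class, $c_Z=\sum_\sigma(|\sigma|-1)c_\sigma$. Thus $Z$ is present exactly when a word of length at least two is present. It follows that $c$ is linked to the state $\hat c$ obtained by breaking up all its words, and likewise $c'$ to $\hat c'$.

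The difference $\hat c'-\hat c$ lies in $\mathbb R\mathcal L$. If it is nonzero, take $r\in\mathcal R$ with the same sign pattern. The letters of $r^-$ are present in $\hat c$. Building, rearranging and breaking up then produces every letter of $\hat c'$ absent from $\hat c$. By symmetry the two closures agree. By the second paragraph, the difference is a combination of reactions within this closure. ∎

### A.2 Certificates with a finite load

Let $\mathcal C\subset\mathcal T$ be the convex cone of finite sums of symbols, including the empty sum. Write $t\preceq t'$ if $t'-t\in\mathcal C$, and put $u=\sum_i[x_i]$. Two cases of (3) are

$$\Big[\sum_ip_i\Big]\preceq2\sum_i[p_i],\tag{6}$$

$$\sum_{i,j}[p_iq_j]=\sum_i[p_i]+\sum_j[q_j]\qquad\text{if }\sum_ip_i=\sum_jq_j=1.\tag{7}$$

We use two published results.

* **Handelman's theorem** [19]. A polynomial that is strictly positive on $\Delta$ agrees on $\Delta$ with a nonnegative combination of monomials in the $x_i$.
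* **The Artin-Mazur theorem** [20, Theorem 8.4.4], in the following form. For every $a\in A$ there are $z=(z_1,\dots,z_n)\in A^n$ with $z_1=a$ and a polynomial map $F$ such that $F(x,z(x))=0$ and $\partial_zF(x,z(x))$ is injective for all $x\in\Delta$.

The usual statement of the second result makes $a$ a polynomial function on the graph of a Nash map, where the graph is open in a nonsingular algebraic set. To obtain our form, take generators of the ideal of that set and add one coordinate for $a$.

Let $P$ be the set of nonempty finite sums of regular functions. It is closed under sums, products and positive scaling, and it spans $A$.

**Lemma 3.** *For every $p\in P$ there is $M>0$ with $[p]\preceq Mu$.*

*Proof.* Call $t$ *bounded* if $t\preceq Mu$ for some $M>0$. A monomial is an entry of a tensor product of blocks, so its symbol is bounded by (7). By Handelman's theorem and (6), so is the symbol of any polynomial positive on $\Delta$.

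For a smooth function with $|g|<1$, put $\mathcal E(g)=[(1+g)/2]+[(1-g)/2]$. Take a tensor product of such pairs, and add up its entries according to the parity of the number of minus signs. By (6) and (7),

$$\mathcal E(g_1\cdots g_k)\preceq2\sum_j\mathcal E(g_j).\tag{8}$$

If $\eta>0$ and $k\eta<1$, then $(1\pm\eta\sum_jg_j)/2$ is a positive constant plus $\eta\sum_j(1\pm g_j)/2$. So (6) also gives

$$\mathcal E\Big(\eta\sum_{j=1}^kg_j\Big)\preceq2\eta\sum_j\mathcal E(g_j).\tag{9}$$

Let $a\in A_+$, and take $z$ and $F$ from the Artin-Mazur theorem. Let $r=\deg F$, and let $N$ be the number of monomials of degree at most $r$ in $n$ variables. Put $\eta=1/(8nNr)$. By the Weierstrass theorem, choose a polynomial matrix $J(x)$ such that all entries of $I-J\,\partial_zF(x,z(x))$ are smaller than $\eta$ in absolute value on $\Delta$.

For small $\delta>0$, choose polynomials $q_k$ with $|z_k-q_k|\le\delta^2$ on $\Delta$, and put $\zeta=(z-q)/\delta$. Then $|\zeta_k|<1$ and

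$$\zeta=\zeta-\delta^{-1}J(x)F(x,q(x)+\delta\zeta).$$

Expand the right side as a polynomial in $\zeta$. The linear coefficient is $I-J\,\partial_zF(x,q)$, and all other coefficients are $O(\delta)$ uniformly on $\Delta$. For small $\delta$ we therefore have

$$\zeta_k=\eta\sum_{|\mu|\le r}g_{k\mu}(x)\,\zeta^\mu,$$

with polynomials $g_{k\mu}$ satisfying $|g_{k\mu}|<1$ on $\Delta$. Apply (9) and (8), and sum over $k$:

$$\sum_k\mathcal E(\zeta_k)\preceq4\eta\sum_{k,\mu}\mathcal E(g_{k\mu})+4\eta nNr\sum_k\mathcal E(\zeta_k).$$

The first sum on the right is bounded, and $4\eta nNr=1/2$. Subtracting shows that $\sum_k\mathcal E(\zeta_k)$ is bounded. Now $a=(q_1-\delta)+\delta(1+\zeta_1)$, and $q_1-\delta>0$ on $\Delta$ for small $\delta$. So $[a]$ is bounded by (6).

Finally, scale $a$ so that $a<1$ on $\Delta$. Applying (7) to $(a,1-a)$ and to blocks handles every regular function, and (6) handles sums. ∎

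### A.3 Certificates with a nearly optimal load

We will show that (2) makes every extreme positive functional nonnegative on the symbol we need. A separation argument then supplies the certificate.

For signals $p=(p_k)$ with sum $s$, put

$$\mathcal H(p)=\sum_k[p_k]-[s]=\sum_kp_k\otimes\log(p_k/s).$$

Then $a\mathcal H(p)=\mathcal H(ap)$ for every signal $a$. For every integer $N\ge1$, expanding logarithms gives

$$\mathcal H(p)+\frac1N[s]=\sum_{k_1,\dots,k_N}\Big[\frac sN\prod_{j=1}^N\frac{p_{k_j}}s\Big]\in\mathcal C.\tag{10}$$

Let $\mathcal B_+$ be the cone of finite sums of elements $\mathcal H(p)$ with $s\in P$. It contains $u$ and is stable under multiplication by $A_+$. Let

$$\mathcal B=\{t\in\mathcal T:\ Mu\pm t\in\mathcal B_+\text{ for some }M>0\}.$$

If $a\in A$ and $0<a<1$ on $\Delta$, then $Mu\pm at=a(Mu\pm t)+(1-a)Mu$. Such functions span $A$, so $\mathcal B$ is an $A$-module.

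If all $p_k$ lie in $P$, then $\mathcal H(p)\in\mathcal B$. Indeed, Lemma 3 gives $Mu=\sum_k[p_k]+\sum_j[r_j]$ for some signals $r_j$. By (4), $s+\sum_jr_j$ is constant. Hence $Mu-\mathcal H(p)=\mathcal H(s,r_1,r_2,\dots)\in\mathcal B_+$.

A **test** is a linear functional $\varphi$ on $\mathcal B$ that is nonnegative on $\mathcal B\cap\mathcal B_+$ and has $\varphi(u)=1$. It is **located at** $y\in\Delta$ if $\varphi(at)=a(y)\varphi(t)$ for all $a\in A$ and $t\in\mathcal B$. The first two paragraphs of the next proof follow the method of [17].

**Lemma 4.** *If $t\in\mathcal B$ and $\varphi(t)\ge0$ for every located test, then $t+\varepsilon u\in\mathcal C$ for every $\varepsilon>0$.*

*Proof.* We first show that $t+\varepsilon u\in\mathcal B_+$. This is immediate if $-u\in\mathcal B_+$. Otherwise $\rho(t')=\inf\{\lambda:\lambda u-t'\in\mathcal B_+\}$ is a finite sublinear functional on $\mathcal B$. Every linear functional below $\rho$ is a test, so the Hahn-Banach theorem gives a test with $\varphi(-t)=\rho(-t)$. The tests form a convex set that is compact for pointwise convergence. By the Krein-Milman theorem, it suffices to show that every extreme test $\varphi$ is located, since then $\rho(-t)\le0$.

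Let $a\in A$ with $0<a<1$ on $\Delta$. The functionals $\varphi(a\,\cdot)$ and $\varphi((1-a)\,\cdot)$ are positive multiples of tests, and their sum is $\varphi$. Extremality gives $\varphi(at')=\chi(a)\varphi(t')$, where $\chi(a)=\varphi(au)$. By linearity this holds for all $a\in A$. So $\chi$ is a unital algebra homomorphism. It is nonnegative on $A_+$, and hence continuous in the supremum norm. The point $y$ with $y_i=\chi(x_i)$ lies in $\Delta$. We have $\chi(a)=a(y)$ for polynomials, and therefore for all $a\in A$.

Now write $t+\varepsilon u=\sum_j\mathcal H(p^j)$, where $p^j$ has sum $s_j\in P$. By Lemma 3, $N^{-1}\sum_j[s_j]\preceq\varepsilon u$ for large $N$. Then (10) gives $t+2\varepsilon u\in\mathcal C$. ∎

Fix $y\in\Delta$. Let $\mathfrak m\subset A$ be the ideal of functions vanishing at $y$. Let $\mathcal M$ be the closure of $\mathfrak m^2$ in $C^2(\Delta)$. Call $h\in\mathcal M$ **admissible** if $h\ge0$ on $\Delta$ and its Hessian at $y$, taken in the affine hull, is positive semidefinite.

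**Lemma 5.** *Let $\Gamma$ be a symmetric positive semidefinite bilinear form on $\mathfrak m$ with $\Gamma(ag,g')=\Gamma(g,ag')$ for all $a\in A$. There is a continuous linear functional $\Lambda$ on $\mathcal M$ such that $\Lambda(gg')=\Gamma(g,g')$, and $\Lambda(h)\ge0$ for all admissible $h$.*

*Proof.* Let $e=(e_1,\dots,e_n)$ be orthonormal affine coordinates centered at $y$. We first check that they generate $\mathfrak m$. For $g\in\mathfrak m$, take $z$ and $F$ from the Artin-Mazur theorem with $z_1=g$. Expand $F(x,z(x))-F(y,z(y))=0$. This gives a matrix $Q$ over $A$, injective at $y$, such that the entries of $Q\cdot(z-z(y))$ lie in the ideal $(e)$. The same is then true of $(Q^{\mathsf T}Q+|e|^2I)(z-z(y))$. This matrix is positive definite on $\Delta$, and so is invertible over $A$. Hence $g\in(e)$.

For a symmetric matrix $G$ over $A$, put $\langle G\rangle=\sum_{i,j}\Gamma(G_{ij}e_i,e_j)$. Let $h=\sum_kg_kg_k'$ be admissible, with $g_k,g_k'\in\mathfrak m$. Expanding in the generators gives a symmetric $G$ with

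$$h=e^{\mathsf T}Ge,\qquad\sum_k\Gamma(g_k,g_k')=\langle G\rangle.$$

The matrix $R=|e|^2I-ee^{\mathsf T}$ is positive semidefinite, and direct expansion gives $\langle R\rangle=0$.

Fix $\varepsilon>0$. At each $x\in\Delta$, the form $G+\varepsilon I$ is positive definite on $\ker R$. For $x\ne y$, this holds because the kernel is spanned by $e(x)$ and $h(x)\ge0$. At $y$, it holds because $2G(y)$ is the Hessian of $h$. So at each point $G+\varepsilon I+\lambda R$ is positive definite for all large $\lambda$. By compactness, one $\lambda$ works on all of $\Delta$.

The Cholesky factor $U$ of this matrix has entries in $A$, since $A_+$ is closed under inverses and square roots. Therefore

$$\langle G\rangle+\varepsilon\langle I\rangle=\langle UU^{\mathsf T}\rangle=\sum_k\Gamma\big((U^{\mathsf T}e)_k,(U^{\mathsf T}e)_k\big)\ge0.$$

Letting $\varepsilon\to0$ gives $\langle G\rangle\ge0$. When $h=0$ this applies with both signs. So $\Lambda$ is well defined on $\mathfrak m^2$, and it is nonnegative on admissible elements of $\mathfrak m^2$.

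If $h\in\mathfrak m^2$ has Hessian of norm at most $2c$ on $\Delta$, then $c|e|^2\pm h$ is admissible. Hence $|\Lambda(h)|\le c\Lambda(|e|^2)$, and $\Lambda$ extends continuously to $\mathcal M$. If $h_k\in\mathfrak m^2$ converge to an admissible $h$, then $h_k+\varepsilon|e|^2$ is admissible for large $k$. So $\Lambda(h)\ge0$. ∎

The next lemma explains why relative entropy, and no other divergence, appears in Theorem 2.

**Lemma 6.** *Let $\varphi$ be a test located at $y$. There are a sublinear function $\omega:P\to\mathbb R$ with $\omega(1)=0$, and a functional $\Lambda$ as in Lemma 5, such that:*

1. *$\varphi(\mathcal H(p))=\sum_k\omega(p_k)-\omega(\sum_kp_k)$ whenever all $p_k\in P$.*
2. *$\omega(pq)=p(y)\omega(q)+q(y)\omega(p)+\Lambda\big((p-p(y))(q-q(y))\big)$ for $p,q\in P$.*
3. *$\omega(a)=\Lambda\big(d(a(y)\|a(\cdot))\big)$ for $a\in A_+$.*

*Proof.* Extend $\varphi$ linearly to $\mathcal T$ in any way, and put $\omega(p)=\varphi([p])$. Then (1) of the lemma holds, $\omega$ is sublinear, and $\omega(1)=0$. Define

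$$\Gamma(p,q)=\omega(pq)-p(y)\omega(q)-q(y)\omega(p).$$

Since $\mathcal H(pq,pr)=p\,\mathcal H(q,r)$ and $\varphi$ is located at $y$,

$$\Gamma(p,q)+\Gamma(p,r)-\Gamma(p,q+r)=\varphi(\mathcal H(pq,pr))-p(y)\varphi(\mathcal H(q,r))=0.$$

So $\Gamma$ extends to a symmetric bilinear form on $A$, with $\Gamma(1,\cdot)=0$. Expanding $\omega(pqr)$ in two ways gives

$$\Gamma(pq,r)+r(y)\Gamma(p,q)=\Gamma(p,qr)+p(y)\Gamma(q,r).$$

This identity is trilinear, so it holds on $A$. In particular $\Gamma(ag,g')=\Gamma(g,ag')$ for $g,g'\in\mathfrak m$.

For $g\in A$, the function $\eta\mapsto\omega(1+\eta g)$ is finite and convex near $0$. Its right derivative $\omega'(g)$ at $0$ is sublinear in $g$. The definition of $\Gamma$ gives

$$\omega(1-\eta^2g^2)=(1-\eta g(y))\,\omega(1+\eta g)+(1+\eta g(y))\,\omega(1-\eta g)-\eta^2\Gamma(g,g).\tag{11}$$

The left side is $O(\eta^2)$. Dividing by $\eta$ and letting $\eta\downarrow0$ gives $\omega'(g)+\omega'(-g)=0$. So $\omega'$ is linear, and $\omega'(1)=0$.

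Replace $\omega$ by $\omega-\omega'$, and redefine $\Gamma$ accordingly. Everything proved so far remains true, and now $\omega(1+\eta g)=o(\eta)$ for every $g\in A$. For $g\in\mathfrak m$, identity (11) and subadditivity give

$$\eta^2\Gamma(g,g)\ge\omega(2)-\omega(1-\eta^2g^2)=o(\eta^2).$$

So $\Gamma$ is positive semidefinite on $\mathfrak m$. Lemma 5 provides $\Lambda$ and proves the second claim.

For the third claim, we may assume by homogeneity that $a=1+g$ with $g\in\mathfrak m$. For $0\le t\le1$, put $g_t=g/(1+tg)$. Since $1+(t+\eta)g=(1+tg)(1+\eta g_t)$, the second claim gives

$$\omega(1+(t+\eta)g)=\omega(1+tg)+\eta\Lambda(tgg_t)+o(\eta).$$

The function $tgg_t\in\mathfrak m^2$ depends continuously on $t$ in $C^2(\Delta)$. Integrating,

$$\omega(a)=\Lambda\Big(\int_0^1\frac{tg^2}{1+tg}\,\mathrm dt\Big)=\Lambda\big(g-\log(1+g)\big)=\Lambda\big(d(1\|a)\big).\qquad∎$$

**Theorem 2 (main assertion restated).** *A regular map satisfying (2) with weights $K$ is computed by a convergent exchange system with any load $K'$ such that all $K_i'>K_i$.*

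*Proof of Theorem 2.* **Step 1: equalizing totals.** Choose $K_i<K_i^*<K_i'$, and put

$$f_0=M+\sum_iK_i^*x_i-\sum_{j\ge1}f_j.$$

For large $M$ we have $f_0\in A_+$. By (1), $d(f_0(y)\|f_0(x))=O(|x-y|^2/M)$, while $d(y_i\|x_i)\ge(y_i-x_i)^2/2$. So for large $M$, the extended map $(f_0,\dots,f_m)$ satisfies (2) with weights $K^*$. Put

$$t=\sum_iK_i^*[x_i]-\sum_{j\ge0}[f_j]=\mathcal H\big((K_i^*x_i)_i,M\big)-\mathcal H(f_0,\dots,f_m)\in\mathcal B.$$

Let $\varphi$ be a test located at $y$, with $\omega$ and $\Lambda$ from Lemma 6. Then $\varphi(t)=\sum_iK_i^*\omega(x_i)-\sum_j\omega(f_j)$. We show that this is nonnegative.

**Step 2: the interior contribution.** Let $o$ be the barycenter of $\Delta$. For $0<\delta<1$, put $x^\delta=(1-\delta)x+\delta o$ and $p^\delta(x)=p(x^\delta)$. If $p$ is regular, then $p^\delta\in A_+$, and $p^\delta\to p$ in $C^2(\Delta)$ as $\delta\to0$. By (2), the function

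$$h(x)=\sum_iK_i^*d(y_i^\delta\|x_i^\delta)-\sum_jd\big(f_j(y^\delta)\|f_j(x^\delta)\big)$$

is nonnegative on a neighborhood of $\Delta$ in its affine hull. It vanishes at $y$, so it is admissible. Lemma 6(3) gives

$$\sum_iK_i^*\omega(x_i^\delta)-\sum_j\omega(f_j^\delta)=\Lambda(h)\ge0.\tag{12}$$

**Step 3: the boundary contribution.** Put $\mathcal J(p)=\lim_{\delta\downarrow0}(\omega(p)-\omega(p^\delta))$ when the limit exists. By Lemma 6(3), $\mathcal J(a)=0$ for $a\in A_+$. The function $\delta\mapsto\omega(x_i^\delta)$ is finite and convex on $[0,1]$, so $\mathcal J(x_i)$ exists and is nonnegative. By Lemma 6(2) and the continuity of $\Lambda$, the limit exists for products and

$$\mathcal J(pq)=p(y)\mathcal J(q)+q(y)\mathcal J(p).$$

Write $f_j=a_j\prod_ix_i^{\nu_{ji}}$, and put $R_i=\sum_j\nu_{ji}f_j/x_i\in A$. The product rule gives $\sum_j\mathcal J(f_j)=\sum_iR_i(y)\mathcal J(x_i)$.

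In (2), let $x_i\to0$ while the other coordinates stay bounded away from zero. Comparing coefficients of $\log(1/x_i)$ shows that $R_i\le K_i^*$ on $\Delta^\circ$, and hence on $\Delta$. Letting $\delta\to0$ in (12) now gives

$$\varphi(t)\ge\sum_i\big(K_i^*-R_i(y)\big)\mathcal J(x_i)\ge0.$$

**Step 4: the network.** By Lemma 4, $t+\varepsilon u\in\mathcal C$ for every $\varepsilon>0$. Choose $\varepsilon,w,\eta>0$ with $K_i^*+\varepsilon+w<K_i'/(1+\eta)$ for all $i$. Then there are signals $r_k$ with

$$\sum_i\frac{K_i'}{1+\eta}[x_i]=\sum_i[wx_i]+\sum_{j\ge1}[f_j]+\sum_k[r_k].$$

Adding a constant signal makes this a certificate. Lemma 2 gives an exchange system computing $f$ with load $K'$.

By Lemmas 1 and 2, the solution converges exponentially fast to $\operatorname{eq}(c^0(x))$ for every $x\in\Delta$. The classes are compact polytopes that vary continuously with the initial state, by Hoffman's error bound [21]. The minimizer is unique, so $\operatorname{eq}$ is continuous. The formulas $Y_j=f_j(x)$ and $X_i=wx_i$ therefore extend to the boundary.

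**Step 5: the remaining claims.** Suppose that $\sum_{j\ge1}f_j$ and $\sum_iK_i'x_i$ are constant. By (4), $\sum_kr_k$ is constant. By (10), we may replace the $r_k$ by signals with the same sum of symbols and an arbitrarily small total. Taking $w$, $\eta$ and $p_W$ sufficiently close to their smallest allowed values gives the claimed total concentration.

The formula for $\kappa(f)$ follows from Theorem 1 and Step 4. Finally, Lemma 3 gives every regular map a certificate with some finite load, so $\kappa(f)<\infty$. ∎

### A.4 Inference and learning

**Theorem 3 (restated).** *For fixed $H$, $V$ and $\epsilon$, a convergent exchange system computes the E step with $O(L)$ species, reactions and total concentration.*

*Proof.* **Modules.** Let $F(a,z)$ be the result of $B$ forward steps, or of $B$ backward steps. Here $a$ is the incoming message, and $z$ collects the parameter blocks and the $B$ observations used. The components of $F$ lie in $A_+$ and are at least $\epsilon^2$.

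By Birkhoff's theorem [22], a matrix with entries in $[\epsilon,1]$ contracts Hilbert's projective metric by at least the factor $\rho=(1-\epsilon)/(1+\epsilon)$. Positive diagonal matrices preserve that metric. The first step is uniformly Lipschitz from the Euclidean metric to Hilbert's metric. Hence

$$|F(a',z')-F(a,z)|\le C_0\rho^B|a'-a|+C_B|z'-z|,$$

with $C_0$ independent of $B$. By (1),

$$D(F(a',z')\|F(a,z))\le2\epsilon^{-2}\big(C_0^2\rho^{2B}D(a'\|a)+C_B^2D(z'\|z)\big).$$

Fix $B$ so that the coefficient of $D(a'\|a)$ is less than $1/4$.

Cut $[1,L]$ at $1,1+B,1+2B,\dots$, leaving a last interval that may be shorter. For each interval, Theorem 2 provides a *readout module*. It computes the posteriors in the interval from the parameters, the local observations, the forward message at the left end and the backward message at the right end. Each posterior is assigned to one interval. Let $K_0>0$ bound the loads of these modules, and put $M=2K_0$.

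Theorem 2 also provides *message modules* that compute $MF$ with load less than $M/4$ on the incoming message. Two further modules start the recursions. They compute $M\alpha_1$ and $M$ times the backward message at the left end of the last interval, and they have no incoming message. The constant $\beta_L$ needs no species. We use $O(L)$ modules, drawn from a finite list that does not depend on $L$.

**Wiring.** Identify the output species of each message with the corresponding input species of its readers. Share the parameter and observation species in the same way. All other species, including the solvents, are private to their modules.

Take an input in $\Delta^\circ$, and let every module undergo the net change that leads to its own equilibrium. A message entry $a_h$ is produced in the amount $Ma_h$. It is consumed in the amount $\mu a_h$, for a constant $\mu<M/4+K_0<M$. So it remains at concentration $(M-\mu)a_h$. Give each parameter or observation species a load equal to one plus its total consumption coefficient.

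Each shared species now has a concentration that is a constant positive multiple of its value in any isolated module containing it. Rescale the rate constants to cancel these multiples. Then all reactions balance. So the combined system is passive, and its equilibrium has the required outputs. By continuity of $\operatorname{eq}$, this also holds on the boundary of $\Delta$, and in particular for indicator vectors $E_l$.

The parameter loads are $O(L)$. Each observation load and each amount of solvent is $O(1)$. This proves the three bounds.

**Convergence.** Consider an isolated module. Let $r$ be a combination of its reaction vectors that is nonnegative except possibly on the inputs and the solvent. We claim that $r_{X_i}\le0$ for each input. Otherwise, choose $x\in\Delta$ whose only zero entry is $x_i$. For small $t>0$, the state $c^0(x)+tr$ is nonnegative and contains $X_i$. Then the equilibrium contains $X_i$, contradicting $X_i=wx_i=0$.

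Order the modules so that producers precede readers. Write a state in the combined class as $c=c^0+\sum_gr_g$, where $r_g$ is a combination of the reactions of module $g$. The claim applies to the last module $g$. So $c-r_g$ is nonnegative, and its restriction to that module is supported on the inputs and the solvent. By Lemma 2, $c$ is linked to $c-r_g$. Repeating this links $c$ to $c^0$. The class is connected, and Lemma 1 applies. ∎

**Theorem 4 (restated).** *For two hidden states, uniform $\pi$ and a binary sequence with nonzero lag-one autocovariance, the $T$-th Baum-Welch iterate has price at least $\lambda^{2T}$ for some $\lambda>1$.*

*Proof.* Let $q_v>0$ be the empirical frequency of the symbol $v$, and put $s_l=v_l-\bar v$. Consider the parameters

$$\theta_{gh}=\frac{1+\rho gh}2,\qquad\psi_{hv}=q_v\big(1+\tau h(v-\bar v)\big),$$

with $|\rho|<1$ and $\tau$ small. At $\tau=0$, the posterior law of the hidden path $(h_l)$ equals its prior law. So these parameters form a positive fixed point $x^*$ of the update.

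At an interior fixed point, the Jacobian of an EM update is $I_c^{-1}I_m$ [23]. Here $I_c$ is the posterior expectation of the negative Hessian of the complete log-likelihood, and $I_m$ is the posterior covariance of its gradient. Both are symmetric, and here $I_c$ is positive definite. So the Jacobian has a real eigenvalue $\lambda$ at least as large as the Rayleigh quotient in the direction $\tau$.

In that direction, the gradient is $\sum_lh_ls_l$ and the negative second derivative is $\sum_ls_l^2$. Hence

$$\lambda\ge\frac{\sum_{l,k}\rho^{|l-k|}s_ls_k}{\sum_ls_l^2}=1+2\rho\,\frac{\sum_{l<L}s_ls_{l+1}}{\sum_ls_l^2}+O(\rho^2).$$

A small $\rho$ of the appropriate sign makes $\lambda>1$. Let $\nu$ be a corresponding eigenvector, and let $f$ be the $T$-th iterate. Then $f(x^*+t\nu)=x^*+t\lambda^T\nu+O(t^2)$, so

$$\lim_{t\to0}\frac{D(f(x^*+t\nu)\|f(x^*))}{D(x^*+t\nu\|x^*)}=\lambda^{2T}.$$

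Theorem 1 gives $\kappa(f)\ge\lambda^{2T}$. ∎
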